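# On the Number of Finite Standardisers Needed to Replace a Team

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite standardiser for a class of recursively enumerable languages maps all indices of each language in the class to one and the same index of it. Gao, Jain, Stephan and Zeugmann call a class finitely $(m,n)$-standardisable if there are $n$ finite standardisers such that each language is handled by at least $m$ of them. Let $\kappa(m,n)$ be the least $k$ such that every such class is a union of $k$ finitely standardisable classes. We prove that
$$n-2m+3\le\kappa(m,n)\le n-2m+4\qquad\text{for } m\ge2,\ n\ge 2m-1 .$$
Neither constant can be improved: the lower bound is attained for $m=2,3$, and the upper bound for $n=2m-1$, $m\ge12$. A team in which a majority succeeds can always be replaced by three standardisers, and in general not by two. We also show that finite $(m,n)$-standardisability implies explanatory learnability if and only if $m/n>1/2$. These results concern arbitrary classes of recursively enumerable languages. For indexed families and $n\ge3m$ we obtain the lower bound $n-3m+2$.

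## 1. Introduction

Inductive inference asks how a description of a language can be obtained from evidence about it. In the model of Gold [12] the evidence is a text, that is, a list of the elements of the language. In *finite standardisation*, which goes back to Freivald and Wiehagen [8], the evidence is an arbitrary grammar. The machine has one guess, and it must produce a correct grammar which does not depend on the grammar received.

Gao, Jain, Stephan and Zeugmann [11] showed that every finitely standardisable class of languages is explanatorily learnable [11, Theorem 14]. They also defined finite $(m,n)$-standardisability, where $m$ out of $n$ standardisers have to succeed on each language. The class in their Theorem 15 is finitely $(2,3)$-standardisable and, by their Corollary 1, not finitely standardisable. We ask how far these two results extend. How many single standardisers does it take to replace a team, and for which teams does learnability survive?

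Any $n-m+1$ members of a team handle all languages between them, so $\kappa(m,n)\le n-m+1$. On the other hand, a randomly chosen member succeeds with probability at least $m/n$, and one might expect a bound depending only on this ratio. There is no such bound below $1/2$; for instance, $\kappa(2j,5j)\ge j+3$. Table 1 collects the results.

| Parameters | $\kappa(m,n)$ | Learnability implied |
|---|---|---|
| $m/n>2/3$ | $1$ (Thm 3) | Ex (Thm 2) |
| $1/2<m/n\le2/3$ | $2$ or $3$, and both occur (Thms 3, 5) | Ex (Thm 2) |
| $m/n\le1/2$, $m\ge2$ | $n-2m+3$ or $n-2m+4$ (Thm 5) | Not even BC (Exmp 1) |

Table 1: Results for finitely $(m,n)$-standardisable classes

Teams of learners have been studied extensively. The ratio $2/3$ is critical for finite learning (see Freivalds [9] and Daley, Pitt, Velauthapillai and Will [7]), and Ambainis, Apsītis, Freivalds and Smith [2] analyse teams of finite learners by combinatorial games. The same ratio is critical for explanatory learning from text (see Jain and Sharma [14]). Hence combining [11] with [14] yields learnability only for $m/n>2/3$. We know of no work on teams of finite standardisers beyond [11].

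Our main lower bound uses the fact that an index bounds the complexity of its language. This idea is due to Friedberg [10]. It appears in [8] and [11, Example 4], and was studied systematically by Hoyrup and Rojas [13]. We combine it with theorems of Lovász [15] and Chen [6] on Kneser graphs. Indices which follow one language until a standardiser has answered, and then switch to another, are used as in [11, Theorem 14]. The upper bound rests on a reduction to colouring a growing partial order.

Sections 2 and 3 fix the notation and the models. Section 4 contains the results and their proofs, and Section 5 lists what remains open.

## 2. Preliminaries

Let $W_0,W_1,\ldots$ be an acceptable numbering of the recursively enumerable (r.e.) subsets of $\mathbb N$. We call $e$ an *index* of $W_e$, and write $W_{e,s}$ for the finite part enumerated within $s$ steps. The finite set $D_d$ is given by $d=\sum_{x\in D_d}2^x$, so its elements are smaller than $d$. Tuples are coded by iterating Cantor's pairing function, so a code is at least as large as each component. We put $[n]=\{1,\ldots,n\}$.

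By the *recursion theorem* we mean the operator recursion theorem of Case [4]. It allows an effective construction to use a recursive sequence of pairwise distinct indices for the sets it enumerates.

The *Kneser graph* $\mathrm{KG}(n,m)$ has the $m$-subsets of $[n]$ as vertices, two of them being adjacent if they are disjoint. We need two results about it.

**Fact 1** (Lovász [15]). *For $n\ge2m$, the chromatic number of $\mathrm{KG}(n,m)$ is $n-2m+2$.*

**Fact 2** (Chen [6]; see also Chang, Liu and Zhu [5]). *Let $n\ge2m$ and $k=n-2m+2$, and let $\gamma$ be a proper colouring of $\mathrm{KG}(n,m)$ with colours from $[k]$. Then there are disjoint $(m-1)$-sets $A_0,A_1\subseteq[n]$ and an enumeration $i_1,\ldots,i_k$ of the other elements of $[n]$ such that $\gamma(A_0\cup\{i_j\})=\gamma(A_1\cup\{i_j\})=j$ for all $j\in[k]$.*

Fact 2 holds trivially for $n=2m-1$, since there is then only one colour.

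## 3. Learnability and Standardisability

A *text* for $L$ is an infinite sequence of numbers and pause symbols in which exactly the elements of $L$ occur. A learner is a recursive map from initial segments of texts to indices.

**Definition 1.** A class $\mathcal L$ is *explanatorily (Ex) learnable* if some learner converges to an index of $L$ on every text for every $L\in\mathcal L$. It is *behaviourally correctly (BC) learnable* if, for some learner, almost all outputs on every such text are indices of $L$.

If $\mathcal L$ is BC learnable, then each $L\in\mathcal L$ has a *tell-tale*, that is, a finite subset contained in no $L'\in\mathcal L$ with $L'\subsetneq L$ (see Baliga, Case and Jain [3]).

**Definition 2** (cf. [11, Definition 3]). Let $\mathcal L$ be a class of r.e. languages, and let $1\le m\le n$.

(i) A partial recursive function $F$ is *right on* $L$ if it maps all indices of $L$ to one index of $L$.

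(ii) $\mathcal L$ is *finitely $(m,n)$-standardisable* if there are partial recursive $F_1,\ldots,F_n$ such that on each $L\in\mathcal L$ at least $m$ of them are right. For $m=1$ we say that the functions *cover* $\mathcal L$. For $m=n=1$ the class is *finitely standardisable*.

(iii) $\mathcal L$ is *$r$-shot standardisable* if some algorithm, given an index of $L\in\mathcal L$, makes at most $r$ guesses, the last being an index of $L$ which depends only on $L$.

(iv) $\kappa(m,n)$ is the least $k$ such that every finitely $(m,n)$-standardisable class is covered by $k$ partial recursive functions.

A class is an *indexed family* if it has a numbering in which membership is uniformly decidable.

## 4. Lower Bounds, Majorities, Learnability

We begin with what can go wrong for $n\ge2m$. In this range the union of two finitely standardisable classes is finitely $(m,n)$-standardisable, since one can take $m$ copies of each standardiser. The first class below is a variant of [11, Example 4].

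**Example 1.** Consider the sets $\mathbb N\setminus\{x\}$ all of whose indices $e$ satisfy $x\le2e$. They are finitely standardised by waiting until only one number up to $2e$ is missing from $W_e$. There are infinitely many of them, because one of the $k+1$ sets with $k\le x\le2k$ has no index below $k$. After adding $\mathbb N$ the class is not BC learnable, since $\mathbb N$ has no tell-tale.

Next let $X_k=\{\langle k,x\rangle:x\in\mathbb N\}$ and $Y_k=\{\langle k,0\rangle\}\cup\{\langle k,x+1\rangle:x\in W_k\}$. Both $\{X_k:k\in\mathbb N\}$ and $\{Y_k:k\in\mathbb N\}$ are finitely standardised by reading off $k$. Their union is not $r$-shot standardisable for any $r$, since otherwise the $\Pi_2$-complete condition $W_k=\mathbb N$ would be decidable in the limit.

For the lower bound we code graphs into classes. Put $\mathrm{mark}(q,x)=2\langle q,x\rangle$ and $\mathrm{tag}(i,a)=2\langle i,a\rangle+1$. We call $x$ the *level* of $\mathrm{mark}(q,x)$. For $p=\langle v,d,N,r\rangle$ let $v(p)=v$, $D(p)=D_d$ and
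$$L_p=D(p)\cup\{\mathrm{mark}(p,x):x\in\mathbb N\}.$$
Fix a recursive $\ell$ with $W_{\ell(p)}=L_p$.

Let $H$ be a finite graph whose vertices are coded as numbers. We call $p=\langle v,d,N,r\rangle$ a *name* if

- $v$ is a vertex, $r\le N$, and $D_d$ consists of marks; and
- $v(q)$ is adjacent to $v$ whenever $\mathrm{mark}(q,x)\in D_d$ and $x\ge N$.

The $N+1$ names with the same $v,d,N$ are *siblings*. An index $e$ *claims* $p$ if $\mathrm{mark}(p,0)$ is the first of the numbers $\mathrm{mark}(p',0)$, with $p'$ ranging over these siblings, to be enumerated into $W_e$. The name $p$ is *free* if no $e<N$ claims it. Let $\mathcal L_H=\{L_p:p\text{ is a free name}\}$.

**Lemma 1.** *Every name is free or has a free sibling. If $p$ is free, $W_e=L_p$ and $\mathrm{mark}(q,e)\in W_e$, then $q=p$ or $v(q)$ is adjacent to $v(p)$.*

*Proof.* Each of the $N$ indices below $N$ claims at most one of the $N+1$ siblings. Every sibling $p'$ is at least $d$, so $\mathrm{mark}(p',0)\notin D_d$. Hence each index of $L_p$ claims $p$. If $p$ is free, this gives $e\ge N$, and the definition of a name applies. ∎

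**Lemma 2.** *If $G_1,\ldots,G_k$ cover $\mathcal L_H$, then $H$ has a proper colouring $\gamma$ with colours from $[k]$ such that, for every vertex $v$, the function $G_{\gamma(v)}$ is right on some $L_p$ with $p$ free and $v(p)=v$.*

*Proof.* Fix $v$. Let $J$ be the set of all $j$ such that $G_j$ is right on some $L_q$ with $q$ free and $v(q)$ adjacent to $v$. For $j\in J$ choose such a name $q_j$, and let $a_j$ be the value of $G_j$ on the indices of $L_{q_j}$. Let $N$ exceed all levels occurring in the sets $D(q_j)$. Define $d(s)$ by
$$D_{d(s)}=\bigcup_{j\in J}\{y\in L_{q_j}:y\le s\}.$$
Then $p(s,r)=\langle v,d(s),N,r\rangle$ is a name for all $s$ and all $r\le N$.

By the recursion theorem there are indices $e_{j,r}$, for $j\in J$ and $r\le N$, which behave as follows. At stage $s$, the index $e_{j,r}$ enumerates the elements of $L_{q_j}$ up to $s$. This continues until a stage $s$ by which all computations $G_j(e_{j,r})$ have returned their respective values $a_j$. From then on $e_{j,r}$ enumerates $L_{p(s,r)}$, which contains everything it has enumerated before.

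Such a stage exists, since otherwise every $e_{j,r}$ would be an index of $L_{q_j}$. Choose $r$ such that $p=p(s,r)$ is free. For $j\in J$, the function $G_j$ maps the index $e_{j,r}$ of $L_p$ to an index of $L_{q_j}\ne L_p$. So there is $\gamma(v)\notin J$ such that $G_{\gamma(v)}$ is right on $L_p$.

Do this for every vertex. If $u$ is adjacent to $v$, then $\gamma(u)$ belongs to the set $J$ defined for $v$. Hence $\gamma(u)\neq\gamma(v)$. ∎

For Kneser graphs, Lemma 2 and Fact 1 give the bound $n-2m+2$. The structure of optimal colourings allows us to defeat one more standardiser.

Let $H=\mathrm{KG}(n,m)$. For $i\in[n]$, let $\Phi_i(e)$ enumerate $W_e$ and act on the first element of one of the following two forms:

- on $\mathrm{mark}(q,e)$, where $v(q)$ is a vertex containing $i$, output $\ell(q)$;
- on $\mathrm{tag}(i,a)$, output $a$.

Let $\mathcal M_{m,n}$ be the class of all r.e. languages on which at least $m$ of $\Phi_1,\ldots,\Phi_n$ are right. It is finitely $(m,n)$-standardisable by definition. By Lemma 1, $\Phi_i$ is right on $L_p$ whenever $p$ is free and $i\in v(p)$. Thus $\mathcal L_H\subseteq\mathcal M_{m,n}$.

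**Theorem 1.** *If $m\ge2$ and $n\ge2m-1$, then $\kappa(m,n)\ge n-2m+3$.*

*Proof.* Suppose that $G_1,\ldots,G_k$ cover $\mathcal M_{m,n}$, where $k=n-2m+2$. Apply Fact 2 to the colouring from Lemma 2. For $c\in\{0,1\}$ and $j\in[k]$ we obtain a name $q(c,j)$ with vertex $A_c\cup\{i_j\}$ such that $G_j$ is right on $L_{q(c,j)}$, say with value $a_{c,j}$. Let $N$ exceed all levels occurring in the sets $D(q(c,j))$.

For each $r\le N$ we run the following construction, with distinct indices $x_{c,r}$ and $y_{c,j,r}$ supplied by the recursion theorem. Both $x_{0,r}$ and $x_{1,r}$ enumerate
$$B_r=\{\mathrm{tag}(i,x_{c,r}):c\in\{0,1\},\ i\in A_c\}.$$
At stage $s$, the index $y_{c,j,r}$ enumerates the elements of $L_{q(1-c,j)}$ up to $s$. We wait for a stage $s$ by which

(1) $G_j(y_{c,j,r})$ has returned $a_{1-c,j}$ for all $c$ and $j$; and

(2) for some $h\in[k]$, the computations $G_h(x_{0,r})$ and $G_h(x_{1,r})$ have returned the same value.

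If the wait were infinite, then (1) would eventually hold. Moreover, $\Phi_i$ would be right on $B_r$ for the $2m-2\ge m$ elements $i$ of $A_0\cup A_1$. Then $B_r\in\mathcal M_{m,n}$, and (2) would eventually hold as well. So the wait ends.

Fix the $s$ and $h$ found. Let $x_{c,r}$ and all $y_{c,j,r}$ with $j\ne h$ enumerate the finite set
$$X_{c,r}=B_r\cup\{\mathrm{tag}(i_h,x_{c,r})\}\cup\bigcup_{j\ne h}\{y\in L_{q(1-c,j)}:y\le s\}.$$
They thereby become indices of $X_{c,r}$.

The sets $X_{c,r}$ are pairwise distinct, as their tags show. Hence there is an $r\le N$ for which neither $X_{0,r}$ nor $X_{1,r}$ has an index below $N$. Fix this $r$ and its $h$.

If $\mathrm{mark}(q,e)\in X_{c,r}$ and $e\ge N$, then $v(q)=A_{1-c}\cup\{i_j\}$ for some $j\ne h$. This set is disjoint from $A_c\cup\{i_h\}$. So for each $i\in A_c\cup\{i_h\}$, the function $\Phi_i$ maps every index of $X_{c,r}$ to $x_{c,r}$. Therefore both $X_{0,r}$ and $X_{1,r}$ belong to $\mathcal M_{m,n}$.

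By (1), no $G_j$ with $j\ne h$ is right on either of them, since $a_{1-c,j}$ is an index of an infinite set. By (2), $G_h$ is not right on both. This is a contradiction. ∎

The covering number is unbounded at a fixed ratio for indexed families too.

**Proposition 1.** *For $n\ge3m$ there is a finitely $(m,n)$-standardisable indexed family which cannot be covered by fewer than $n-3m+2$ functions.*

*Proof.* Let $H=\mathrm{KG}(n-m,m)$. For a free name $p$ put $L'_p=L_p$. If the name $p$ is first seen not to be free at stage $s$, put
$$L'_p=D(p)\cup\{\mathrm{mark}(p,x):x<s\}\cup\{\mathrm{tag}(p,s)\}.$$
The names form a recursive set, and membership in $L'_p$ is uniformly decidable. The languages with free names form $\mathcal L_H$, which is finitely $(m,n-m)$-standardisable. The others are standardised by one function which reads $p$ from the tag. Adding $m$ copies of it gives a team of size $n$. The lower bound follows from Lemma 2 and Fact 1. ∎

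We turn to majorities. Let $n<2m$, and let $F_1,\ldots,F_n$ witness that a nonempty class $\mathcal L$ is finitely $(m,n)$-standardisable.

Consider maps $t\colon S_t\to\mathbb N$, where $S_t$ is an $m$-subset of $[n]$. Any two such domains intersect. Two maps *agree* if they coincide on their common domain. An index $e$ *elects* $t$ if $F_j(e)=t(j)$ for all $j\in S_t$. Maps elected by the same index agree.

A *quorum* is a map $t$ which is elected by each of its own values. The set of quorums is r.e. We put $V_t=\bigcap_{i\in S_t}W_{t(i)}$ and $V_{t,s}=\bigcap_{i\in S_t}W_{t(i),s}$.

For $L\in\mathcal L$, fix $m$ functions which are right on $L$. Their values form a quorum $t_L$. Every index of $L$ elects $t_L$, and $V_{t_L}=L$. We note three properties.

- (Q1) Quorums $t,u$ with $t(i)=u(i)$ for some $i$ agree. Indeed, $t(j)=F_j(t(i))=F_j(u(i))=u(j)$ on the common domain.
- (Q2) Only finitely many quorums agree with a given $t$, since each is determined by its domain and one value of $t$.
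- (Q3) If $u$ agrees with $t_L$, then $V_u\subseteq L$, since some value of $u$ is an index of $L$.

**Theorem 2.** *Finite $(m,n)$-standardisability implies explanatory learnability if and only if $n<2m$. For $n\ge2m$ it does not even imply BC learnability.*

*Proof.* Example 1 settles $n\ge2m$, so let $n<2m$. For quorums $t,u$ which do not agree, the recursion theorem provides an index $g(t,u)$ that enumerates $V_{t,s}$ at stage $s$ until $g(t,u)$ is seen to elect $t$. If this happens, let $E(t,u)$ be the finite set enumerated so far, and let the index go on to enumerate $V_u$.

Say that $L$ *refutes* $u$ if some $E(t,u)$ is defined and contained in $L$. The refuted quorums can be enumerated from a text for $L$.

A language $L\in\mathcal L$ does not refute $t_L$. Otherwise some $g(t,t_L)$ would be an index of $L$ electing both $t$ and $t_L$. But $L$ refutes every $u$ which does not agree with $t_L$. Indeed, if $E(t_L,u)$ were undefined, then $g(t_L,u)$ would be an index of $L$ and would elect $t_L$ after all. So $E(t_L,u)$ is defined, and it is a subset of $L$.

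At each stage the learner considers the quorums enumerated so far and not yet refuted. It takes the first of them, $u$, and collects those which agree with $u$ in a finite set $R$. It outputs a canonical index of $\bigcup_{w\in R}V_w$, or $0$ if there is no $u$.

The choice of $u$ converges to an unrefuted quorum, which agrees with $t_L$. By (Q2), $R$ converges too. Its limit contains $t_L$ and consists of quorums agreeing with $t_L$. By (Q3) the final hypothesis is an index of $L$. ∎

To replace the team by few standardisers, we arrange the quorums in a partial order. In a partial order, a *bend* is a triple $(a,b,c)$ such that $b$ is comparable with $a$ and with $c$, while $a$ and $c$ are incomparable. Its *ends* $a,c$ lie both above or both below $b$. Throughout, "above" and "below" are strict, and equal elements count as comparable.

**Definition 3.** A *supported order* consists of an initial segment of $\mathbb N$ whose elements are called *nodes*, a partial order $\prec$ on it with $x\prec y\Rightarrow x<y$, and an $m$-set $S_x\subseteq[n]$ for each node $x$. The set $S_x$ is the *support* of $x$, and the elements of $[n]$ are *coordinates*. We require that no coordinate lie in all three supports of a bend. A colouring of the nodes is *good* if no bend is monochromatic.

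Good colourings are the subcolourings of the comparability graph in the sense of Albertson, Jamison, Hedetniemi and Locke [1].

**Lemma 3.** *There is a recursive sequence of quorums $t_0,t_1,\ldots$ in which each $t_L$, $L\in\mathcal L$, occurs infinitely often, and such that*
$$x\prec y\iff x<y\text{ and }t_x\text{ agrees with }t_y$$
*defines a supported order with supports $S_x=S_{t_x}$.*

*Proof.* For each quorum $t$, the recursion theorem provides indices $g(t,i,j)$, for $i\in S_t$ and $j\in[n]$, which behave as follows. They enumerate $V_{t,s}$ at stage $s$ until all of them are seen to elect $t$. If this happens, let $E_t$ be the finite set enumerated so far, and let $g(t,i,j)$ go on to enumerate $W_{F_j(t(i))}$, provided that $F_j(t(i))$ is defined. As in the previous proof, $E_{t_L}$ is defined for every $L\in\mathcal L$.

At each stage $s$ we consider one quorum $t$, each quorum being considered infinitely often. We append $t$ to the sequence if

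(a) $E_t$ has been defined by stage $s$;

(b) $E_{t_y}\subseteq V_{t,s}$ for every listed $t_y$ which agrees with $t$; and

(c) whenever $x\prec y$ are listed and $t_y$ agrees with $t$, so does $t_x$.

Condition (c) makes $\prec$ transitive. If a coordinate lay in all three supports of a bend, the three quorums would have the same value there. By (Q1) the ends would be comparable. So we obtain a supported order.

Now let $t=t_L$. Condition (a) holds at almost all stages, and so does (b) by (Q2) and (Q3). It remains to show that (c) always holds.

Let $x\prec y$, and let $t_y$ agree with $t$. By (b) for $t_y$ and by (Q3), we have $E_{t_x}\subseteq V_{t_y}\subseteq L$. Choose $i\in S_x\cap S_y$ and $j\in S_y\cap S_t$. Then
$$F_j(t_x(i))=F_j(t_y(i))=t_y(j)=t(j),$$
which is an index of $L$. Hence $g(t_x,i,j)$ is an index of $E_{t_x}\cup L=L$. It elects both $t_x$ and $t$, so these agree. ∎

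**Lemma 4.** *If the order of Lemma 3 has a recursive good colouring with $k$ colours, then $k$ functions cover $\mathcal L$. If, moreover, the colour changes at most $r$ times along every chain, then $\mathcal L$ is $(r+1)$-shot standardisable.*

*Proof.* Comparability is an equivalence relation on each colour class. Call its classes *strands*. From any node we can compute the least node of its strand $Z$, and from that a fixed index $a_Z$ of $\bigcup_{x\in Z}V_{t_x}$.

Suppose that $Z$ contains infinitely many occurrences of $t_L$. Then all its quorums agree with $t_L$, so $a_Z$ is an index of $L$ by (Q3).

Let $G_j(e)$ search for a node of colour $j$ whose quorum is elected by $e$, and output the index of its strand. Given $L\in\mathcal L$, infinitely many occurrences of $t_L$ have the same colour $j$, and they lie in one strand $Z$. On every index of $L$ the search of $G_j$ ends. The quorum found agrees with $t_L$, so its node lies in $Z$. Hence $G_j$ is right on $L$.

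For the second claim, note that the nodes whose quorums are elected by $e$ form a chain. Enumerate them, and always guess the index of the strand of the greatest node found. This makes at most $r+1$ guesses. If $W_e=L\in\mathcal L$, the last guess belongs to the strand containing almost all occurrences of $t_L$. ∎

We shall show that three colours suffice. For a node $x$, let $U(x)=\bigcup_{y\preceq x}S_y$. Let $C(x)$ be the set of coordinates lying in the supports of two incomparable nodes below $x$. By Definition 3, $C(x)\cap S_x=\emptyset$, so $|C(x)|<m$. Definition 3 also gives:

(∗) If $y\preceq a$, $y\preceq b$ and $S_a\cap S_b\cap U(y)\ne\emptyset$, then $a$ and $b$ are comparable.

We call a node $x$

- *small* if $|U(x)|<3m/2$, and *large* otherwise;
- *light* if $|C(x)|<m/2$, and *heavy* otherwise;
- *linear* if the nodes below it form a chain, and *merged* otherwise.

The large, the heavy and the merged nodes each form an upward closed set. Heavy nodes are merged. Merged nodes are large, since three $m$-sets within fewer than $3m/2$ coordinates have a common element. If $x$ is large, then fewer than $m/2$ coordinates lie outside $U(x)$.

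**Lemma 5.** *In a supported order with $n<2m$ the following hold.*

(1) *Any two nodes lying above the same two incomparable nodes are comparable.*

(2) *There are no two disjoint bends whose six nodes contain no three-element chain and are all comparable with a seventh node.*

(3) *There is no antichain $a,b,c$ which has* (i) *a large node below all three, or* (ii) *a light node above all three, or* (iii) *a large node below $a,b$ and a light node above $b,c$.*

(4) *If incomparable nodes $a,b$ have a large node below both or a light node above both, then $S_a\cup S_b$ contains more than $m/2$ elements of every support.*

(5) *No node lies above two incomparable heavy nodes.*

*Proof.* (1) Otherwise any three of the four nodes form a bend. Each coordinate then lies in at most two of the four supports, so $4m\le2n$.

(2) Give weight $2$ to the seventh node and weight $1$ to the others. A set of these nodes without a bend has weight at most $4$: if it contains the seventh node, the rest is a chain, and otherwise it misses a node of each bend. Summing over the coordinates gives $8m\le4n$.

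(3) Let $\lambda$ be the large node and $x$ the light node. Both $O=[n]\setminus U(\lambda)$ and $C=C(x)$ have fewer than $m/2$ elements. In case (i), a coordinate outside $O$ lies in at most one of $S_a,S_b,S_c$. In case (ii) the same holds outside $C$. Either way we get the contradiction $3m<n+m$.

In case (iii), a coordinate outside $O$ is not in $S_a\cap S_b$, and one outside $C$ is not in $S_b\cap S_c$. A coordinate $i$ outside both is not in $S_a\cap S_c$ either. To see this, take $y\preceq\lambda$ with $i\in S_y$. If $i\in S_c$, then $y$ and $c$ are comparable because $i\notin C$. As $c$ is not below $b$, we have $y\prec c$, and $(a,y,c)$ is a bend. Altogether $3m\le n+|O|+|C|<3m$.

(4) The set $S_a\cap S_b$ is contained in $O$ or in $C$, defined as above. Hence $S_a\cup S_b$ misses fewer than $m/2$ coordinates.

(5) Let $a,b$ be incomparable heavy nodes below $x$. Both supports avoid $C(a)\cap C(b)$, so $|S_a\cap S_b|>|C(a)\cap C(b)|$. The set $C(x)$ contains the disjoint sets $S_a\cap S_b$ and $C(a)\cup C(b)$. Thus $|C(x)|>|C(a)|+|C(b)|\ge m$, which is impossible. ∎

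**Proposition 2.** *Let $n<2m$. Every recursive supported order has a recursive good colouring with three colours in which the colour changes at most four times along every chain.*

*Proof.* The numbers (1)–(5) refer to Lemma 5. By default, small nodes get colour 1, large light nodes get colour 2, and heavy nodes get colour 3. Exceptions are made in Steps 3 and 4. The *roots* of a node $x$ are the minimal nodes $\rho\preceq x$.

*Step 1: nodes with several roots.* These keep their default colours. A light node of this kind has exactly two roots by (3)(ii). Comparable ones have the same two roots, and those with the same two roots form a chain by (1). So they contain no bend.

Such a light node $x$ is not above a large node $y$ with a single root. Otherwise the second root $\rho'$ of $x$ would give $S_{\rho'}\cap U(y)\subseteq C(x)$, and $x$ would be heavy.

Consequently, to exclude bends of colours 1 and 2 it suffices to fix a minimal node $\rho$ and consider the set $T$ of nodes whose only root is $\rho$.

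*Step 2: the structure of $T$.* By (∗), nodes of $T$ whose supports share a coordinate of $S_\rho$ are comparable. The support of a small node of $T$ contains more than half of $S_\rho$. Hence the small nodes of $T$ form a chain.

We use the following terms within $T$.

- A *middle* node is a large light node.
- A *leader* is a minimal large node. The leaders of $x$ are the leaders $\lambda\preceq x$.
- A *fork* is a pair of incomparable middle nodes with a common leader.
- A middle node $x$ is *strong* if the supports of the large nodes $y\preceq x$ together contain more than half of $S_\rho$.

Any two subsets of $S_\rho$ with more than $m/2$ elements intersect. Together with (4), this gives:

(a) A middle node above two incomparable large nodes is strong.

(b) A strong node is above all small nodes of $T$. Two strong nodes have a common leader.

(c) If $a,b$ is a fork, then each small node of $T$ is below $a$ or $b$, and each strong node has a common leader with $a$ or $b$.

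Since the small nodes form a chain, we also have:

(d) If $x\in T$ is merged and the large nodes $y\preceq x$ form a chain with least element $\lambda$, then some small $\mu\prec x$ is incomparable with $\lambda$.

We need one more fact.

(e) If $a,b$ is a fork and $a$ is merged, then $a$ is strong.

By (a) we may assume that (d) applies to $a$, giving $\lambda$ and $\mu$. Then $\lambda\prec b$, and $\mu$ is incomparable with $b$ by (1). Let $y$ be the greatest node below $\lambda$. It is small, so $y\prec\mu$. Put $Y=U(y)$ and $R=(S_a\cup S_\lambda)\cap Y$.

By (∗), no coordinate of $Y$ is shared by $a$ and $b$, by $\lambda$ and $\mu$, or by $b$ and $\mu$. So it lies in at most two of these four supports, and in two only if it belongs to $R$. A coordinate outside $Y$ lies in at most two supports of the bend $(a,\lambda,b)$. Finally, $|S_\mu\setminus Y|<3m/2-|Y|$ because $\mu$ is small. Therefore
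$$4m<|Y|+|R|+2(n-|Y|)+3m/2-|Y|,$$
and so $|R|>2|Y|-3m/2$. Since $S_\rho\subseteq Y$, we obtain
$$|R\cap S_\rho|\ge|R|-(|Y|-m)>|Y|-m/2\ge m/2 .$$
This proves (e).

The *pivot* of $T$ is the numerically least middle node $x$ which is merged and strong, or which forms a fork with an earlier node. If there is no pivot, then by (a) the middle nodes contain no bend, and $T$ keeps its default colours.

*Step 3: the pivot $x$ is merged and strong.* Give colour 1 to all $y\in T$ with $y\succeq x$. Give colour 3 to every other middle node which lies above two incomparable large nodes, and call these nodes *rivals*. By (1) and (b), the nodes of colour 1 in $T$ form a chain.

No fork lies below $x$. Hence by (d):

(f) Either $x$ has at least two leaders, or it has one leader $\lambda$ and some small $\mu\prec x$ is incomparable with $\lambda$.

Suppose that $T$ contains a bend of colour 2. Its ends $a,b$ form a fork and have the same unique leader $\lambda$. By (c), $\lambda$ is a leader of $x$. By (3)(i), $x$ is comparable with $a$ or $b$. Neither is equal to or above $x$, and they are not both below $x$. So we may assume that $a\prec x$ and that $b$ is incomparable with $x$.

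If $x$ has a second leader $\lambda'$, then the antichain $b,a,\lambda'$ contradicts (3)(iii). Otherwise take $\mu$ from (f). By (c) it is below $a$ or $b$, and by (1) it is not below $b$. So $a$ is merged, and it is strong by (e). This contradicts the choice of $x$.

We also record a property of any rival $w$. It is merged and strong, so it is not below $x$, and hence it is incomparable with $x$. By (b), $w$ and $x$ have a common leader $\lambda$, and all small nodes of $T$ lie below both. By (1) these small nodes are comparable with $\lambda$. So (f) and (1) yield:

(g) Besides a leader $\lambda\prec w$, the pivot has a leader $\lambda'$ which is not below $w$.

*Step 4: the pivot $x$ is not both merged and strong.* Then $x$ forms a fork with an earlier node $z$, and we take the least such $z$. By (e) and the choice of $x$, both nodes are linear. Let $\lambda$ be their leader. By the minimality of $x$ and $z$, exactly the same nodes lie below them. By (c), all small nodes of $T$ are below $\lambda$.

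By (3)(i), every middle node $y\succeq\lambda$ either lies below both $x$ and $z$, or belongs to one of the following sets of middle nodes:
$$M_x=\{y:y\succeq x,\ y\not\succeq z\},\quad M_z=\{y:y\succeq z,\ y\not\succeq x\},\quad M=\{y:y\succ x,\ y\succ z\}.$$
The sets $M_x$ and $M_z$ are chains by (3)(i), and $M$ is a chain by (1).

None of these nodes has a second leader $\lambda'$, by (3)(iii) applied to $x,z,\lambda'$ in a suitable order. So they are incomparable with all remaining middle nodes. The remaining middle nodes contain no bend: by (4), an end of such a bend would share a coordinate of $S_\rho$ with $x$ or $z$, and would be comparable with it.

Give colour 1 to $M_x$. If $M$ is nonempty, let $\sigma$ be its least node, and put $U=U(\lambda)$ and
$$P_x=(S_x\cup S_\sigma)\cap U,\qquad P_z=(S_z\cup S_\sigma)\cap U .$$
The supports $S_x$ and $S_z$ are disjoint on $U$, and $(x,\sigma,z)$ is a bend. Hence
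$$|P_x|+|P_z|\ge|S_x\cap U|+|S_z\cap U|+|S_\sigma\cap U|\ge3m-2(n-|U|)>2m .$$

If $|P_z|>m$, then $P_z$ meets every support. By (∗), each node of $M_x$ is then comparable with $z$ or $\sigma$, and therefore lies below $\sigma$. In this case give colour 1 to $M$. Otherwise $|P_x|>m$, so all of $M_z$ lies below $\sigma$, and $M$ keeps colour 2.

In both cases the nodes of colour 1 in $T$ form a chain, and so do the nodes $y\succeq\lambda$ of colour 2. Thus $T$ has no bend of colour 1 or 2.

*Step 5: colour 3.* A node of colour 3 is heavy or a rival, and so it is merged. By (1), a bend of colour 3 consists of incomparable nodes $w,h$ below a node $\tau$. By (5) we may assume that $w$ is a rival. Let $T$, $\rho$ and the pivot $x$ be those belonging to $w$. Take $\lambda,\lambda'$ from (g), and incomparable large nodes $c,c'\prec w$.

*Case 1: no large node lies below both $w$ and $h$.* Then $h$ is incomparable with $c$ and $c'$. If $h$ is heavy, then $C(\tau)$ contains the disjoint sets $C(h)$ and $S_h\cap(S_c\cup S_{c'})$. By (4) this gives $|C(\tau)|>m$, which is impossible. If $h$ is a rival, it lies above incomparable large nodes $d,d'$, and $c,c',d,d'$ is an antichain. The bends $(c,w,c')$ and $(d,h,d')$, together with $\tau$, contradict (2).

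*Case 2: a leader $\lambda''$ lies below $w$ and $h$, and $h$ is incomparable with $x$.* Then $\lambda''\ne\lambda$ by (3)(i), and $\lambda''\ne\lambda'$ by (g). Both $\lambda,\lambda',\lambda''$ and $x,w,h$ are antichains. The bends $(\lambda',x,\lambda)$ and $(w,\lambda'',h)$, together with $\rho$, contradict (2).

*Case 3: $h$ is comparable with $x$.* No node $y\preceq x$ has colour 3, and neither has any node of $T$ above $x$. So $h\succ x$, and $h$ has a root $\rho'\ne\rho$. By (g), $\lambda',\rho',c,c'$ is an antichain. The bends $(\lambda',h,\rho')$ and $(c,w,c')$, together with $\tau$, contradict (2).

Thus the colouring is good. It is recursive, because the colour of a node depends only on that node and the earlier ones. Along a chain, the colours follow one of the patterns $1,2,3$ (default), $1,2,3,1,3$ (Step 3) or $1,2,1,2,3$ (Step 4), where entries may be repeated or skipped. ∎

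**Theorem 3.** *If $n<2m$, then $\kappa(m,n)\le3$, and every finitely $(m,n)$-standardisable class is $5$-shot standardisable. Moreover, for all $m\le n$ we have $\kappa(m,n)=1$ if and only if $m/n>2/3$.*

*Proof.* The first claim follows from Lemmas 3 and 4 and Proposition 2. If $3m>2n$, then any three supports have a common coordinate. So there are no bends, and one colour suffices.

Let $3m\le2n$. By Theorem 1 there is a finitely $(2,3)$-standardisable class which is not finitely standardisable. Distribute copies of its three standardisers as evenly as possible over $n$ positions. Any two of them occupy at least $\lfloor2n/3\rfloor\ge m$ positions, so the class is finitely $(m,n)$-standardisable. ∎

The third standardiser cannot be saved.

**Theorem 4.** *If $m\ge12$, then $\kappa(m,2m-1)=3$.*

*Proof.* Let $n=2m-1$, and suppose that $G_1,G_2$ cover $\mathcal M_{m,n}$. We first show how to extract a good $2$-colouring of a supported order which we build node by node. It will have at most $N=\binom nm+3$ nodes. The recursion theorem supplies distinct indices $a(i,x)$ and $e(x,y)$ for $i\in[n]$ and $x\le y<N$.

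Suppose that node $y$ has just been added. For $i\in S_y$ put $a_i(y)=a(i,x)$, where $x$ is the least node with $x\preceq y$ and $i\in S_x$. Let
$$Y_y=\{\mathrm{tag}(0,x):x\preceq y\}\cup\{\mathrm{tag}(i,a_i(x)):x\preceq y,\ i\in S_x\}.$$
Enumerate $Y_y$ under the indices $a_i(y)$ for $i\in S_y$, $e(x,y)$ for $x\preceq y$, and $e(y,y')$ for $y'\ge y$.

By Definition 3, two nodes whose supports contain $i$ use the same index $a_i$ exactly if they are comparable. So each of the indices just listed has now enumerated exactly $Y_y$. Also, for $i\in S_y$, the only element of $Y_y$ of the form $\mathrm{tag}(i,a)$ has $a=a_i(y)$.

Wait for $j\in\{1,2\}$ and a number $b_y$ such that

- $G_j$ returns $b_y$ on all the indices $e(x,y)$ and $e(y,y')$ just listed;
- $\mathrm{tag}(0,y)\in W_{b_y}$; and
- $b_y\ne b_x$ for every earlier node $x\not\prec y$.

Then give colour $j$ to $y$ and proceed to the next node.

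If the wait were infinite, then $Y_y\in\mathcal M_{m,n}$, and some $G_j$ would be right on $Y_y$. This $G_j$ would meet all three conditions, the last because $\mathrm{tag}(0,x)\in W_{b_x}\setminus Y_y$. So every wait ends.

Nodes $x\prec y$ of the same colour $j$ satisfy $b_x=G_j(e(x,y))=b_y$, whereas incomparable nodes have different values. Hence no bend is monochromatic.

We now build the order. Fix a $4$-set $Z\subseteq[n]$, and add one minimal node for each $m$-set containing $Z$, with this set as its support. After removing $Z$, these supports are the vertices of $\mathrm{KG}(2m-5,m-4)$, whose chromatic number is $5$ by Fact 1. So one of the two colour classes is not bipartite, and it has a vertex with two neighbours in the class.

This gives three nodes of the same colour with distinct supports $A,B,B'$ such that $A\cap B=A\cap B'=Z$. We name these nodes by their supports. As $m\ge12$, there are disjoint $4$-sets $Z_1,Z_2\subseteq A\setminus Z$. Add in turn

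- a node $\beta$ above $A$ and $B$, with support $(B\setminus Z)\cup Z_1$;
- a node $\beta'$ above $A$ and $B'$, with support $(B'\setminus Z)\cup Z_2$;
- a node $\tau$ above these five nodes, with a support disjoint from $B\cap B'$.

The last support exists because $|B\cap B'|\le m-1$.

The bends without $\tau$ are $(A,\beta,B)$, $(A,\beta',B')$ and $(\beta,A,\beta')$, and none of them has a common coordinate. The supports of any two incomparable nodes below $\tau$ intersect inside $B\cap B'$. So this is a supported order.

The first two bends force $\beta$ and $\beta'$ to have the colour which $A,B,B'$ do not have. Then one of $(A,\tau,B)$ and $(\beta,\tau,\beta')$ is monochromatic, a contradiction. Hence $\kappa(m,2m-1)\ge3$, and Theorem 3 gives equality. ∎

**Theorem 5.** *For $m\ge2$ and $n\ge2m-1$,*
$$n-2m+3\le\kappa(m,n)\le n-2m+4 .$$
*The lower bound is attained for $m\in\{2,3\}$ and all such $n$. The upper bound is attained for $m\ge12$ and $n=2m-1$.*

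*Proof.* The lower bound is Theorem 1. For $n>m$, the languages on which the last member of a team is not right form a finitely $(m,n-1)$-standardisable class. Hence $\kappa(m,n)\le\kappa(m,n-1)+1$.

Starting from $\kappa(m,2m-1)\le3$, this gives the upper bound. Starting from $\kappa(2,2)=\kappa(3,4)=1$, it gives $\kappa(2,n)\le n-1$ and $\kappa(3,n)\le n-3$, which match the lower bound. The last claim is Theorem 4. ∎

## 5. Conclusions and Open Problems

The learnability theorem of [11] for finite standardisers extends to exactly those teams in which a majority succeeds. Such a team can be replaced by three finite standardisers, or by one standardiser with five shots. Without a majority, neither learnability nor any bound on the number of shots is guaranteed, and for $m\ge2$ the number of standardisers needed exceeds the chromatic number of $\mathrm{KG}(n,m)$ by one or two.

Theorem 5 does not say in general which of its two values is taken. In particular, we do not know whether $n-2m+4$ occurs for some $n\ge2m$.

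The classes $\mathcal M_{m,n}$ are not claimed to be uniformly r.e. For indexed families and $n\ge3m$, our lower bound is $n-3m+2$, which leaves a gap of about $m$ to the upper bound. It is open whether a bounded number of standardisers suffices for uniformly r.e. classes when the success ratio lies between $1/3$ and $1/2$.

Finally, our lower bounds place finite parts of several languages into one language. This is not possible for graphs of functions, so the answer for classes of recursive functions may be different.
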